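# Dual-port grid-forming control of lossy hybrid ac/dc systems: sparse reserves and the limits of universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing stability guarantees for universal dual-port grid-forming (GFM) control allow any dc topology and require only one source with primary reserves, but they are derived at zero power flow. We study what remains of them when lines are lossy and loaded. All results concern small-signal stability with constant ac voltage magnitudes, quasi-steady-state lines, and positive synchronizing coefficients.

First, we give a sufficient condition consisting of one inequality per bus and one real symmetric matrix inequality. It admits buses without reserves. It requires a common control time constant on each dc subnetwork, and either a tree of subnetworks or gains scaled by marginal loss factors.

Second, for trees of subnetworks with transiently damped devices and uniformly bounded parameters, one reserve supports on the order of $\varepsilon^{-1/2}$ buses, where $\varepsilon$ bounds the marginal ac line losses and the dc losses. The exponent is optimal.

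Third, every linear high voltage dc (HVDC) link control with finite, nonzero steady-state frequency coupling destabilizes some large lossy ac grid in which a single such link is embedded. For equal gains and a bounded derivative time, a reserve level that guarantees stability at every system size therefore exists if and only if the ac and dc subnetworks form a tree.

## I. Introduction

Dual-port GFM control ties the ac frequency of a converter to its dc voltage, so that one control law can serve renewables, storage, and HVDC transmission [1], [2]. Subotić and Groß [1] prove its stability under conditions on the gains and on the placement of synchronous machines. Two features make their result universal: i) one responding source suffices, however many units operate at their maximum power point (MPP), and ii) the dc topology is arbitrary. The frequency-domain conditions in [3], [4] add damper windings and, in [4], line dynamics.

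The models in [1] and [4] are linearized at zero angle differences, where the ac power flow Jacobian is symmetric. A line that has resistance and carries power breaks this symmetry, and energy functions are then unavailable in general [5]. The certificate of Gholami and Sun [6] covers lossy networks but requires steady-state damping at every bus. This excludes MPP units, condensers, and HVDC terminals. Other approaches rotate the control by a common $R/X$ angle [7] or use matrix phases [8].

The Jacobian is also, up to sign, a Markov generator. Its eigenvalues lie in an ellipse, as conjectured by Uhl and Seifert [9] and proved by Kolchinsky, Ohga, and Ito [10] after a weaker result in [11]. Such eigenvalue bounds give stability tests for identical buses. They do not describe how a reserve at one bus stabilizes another, or how ac and dc lines interact.

The main contribution of this work is an analysis of both questions. We prove a comparison principle that bounds the non-symmetric hybrid network by a real symmetric one. It yields an end-to-end stability condition in which ac and dc lines carry reserves to the buses that lack them (Theorem 1).

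We then show that neither feature of universality survives losses. The number of buses that one reserve supports is finite, and we determine its worst-case order (Theorem 2). Moreover, a single embedded HVDC link can destabilize a grid that has ample reserves at every bus (Theorem 3). This gives an exact characterization of the interconnections on which equal gains can be relied upon, and a gain rule for all others (Theorem 4).

Several ingredients have precedents. The test vectors in the comparison principle come from the $L^p$ theory of symmetric Markov semigroups [12], and frequency-dependent multipliers are standard in scale-free frequency control [13]. Double integrators are known to be unstable on long directed rings [14]. The construction in Theorem 2 builds on this mechanism.

*Notation.* We write $j=\sqrt{-1}$, $\mathbb 1$ for a vector of ones, and $A\succ0$ ($A\succeq0$) for a real symmetric positive (semi)definite matrix. The set $\mathbb H$ is the closed right half-plane without the origin. Symbols introduced inside a proof are local to it.

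## II. Power system modeling

### A. Network model

We consider a connected network of machines, converters, and dc buses with constant power loads. AC lines join machines and converters, and dc lines join converters and dc buses. An *ac subnetwork* is a connected component of the ac graph. A *dc subnetwork* is a connected component of the dc graph with at least one line.

The *interconnection graph* $\mathcal B$ is the bipartite multigraph with one vertex per subnetwork and one edge per converter that has a dc line. An HVDC link with both terminals in the same ac subnetwork is called *embedded*. It forms a cycle of length two in $\mathcal B$.

An ac line with susceptance $b_{lk}>0$, conductance $g_{lk}\ge0$, and angle difference $\eta_{lk}=\theta_l-\theta_k$ draws the power $V_l^2g_{lk}+V_lV_k(b_{lk}\sin\eta_{lk}-g_{lk}\cos\eta_{lk})$ from bus $l$. The magnitudes $V_l$ are constant. At the operating point, the synchronizing coefficients

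$$w^0_{lk}=V_lV_k\,(b_{lk}\cos\eta^\star_{lk}+g_{lk}\sin\eta^\star_{lk}) \tag{1}$$

are assumed positive in both directions.

A dc line draws $g^{\rm dc}_{lk}v_l(v_l-v_k)$ from bus $l$. In the relative deviations $u_l=(v_l-v_l^\star)/v_l^\star$, the linearized dc injections are

$$(Hu)_l=\sum\nolimits_k g^{\rm dc}_{lk}v_l^\star\big((2v_l^\star-v_k^\star)u_l-v_k^\star u_k\big).$$

Let $\bar v_{lk}=(v_l^\star+v_k^\star)/2$ and $\Delta_{lk}=v_l^\star-v_k^\star$. Then $\Lambda_l=\sum_kg^{\rm dc}_{lk}\Delta_{lk}^2$ is the loss of the dc lines at bus $l$. With $\Lambda=\operatorname{diag}\{\Lambda_l\}$, comparing coefficients gives

$$u^{\mathsf T}(H+\Lambda)u=\sum_{\text{dc lines}}g^{\rm dc}_{lk}\Big[\big(\bar v_{lk}(u_l-u_k)+\Delta_{lk}(u_l+u_k)\big)^2+\tfrac34\Delta_{lk}^2(u_l-u_k)^2\Big]. \tag{2}$$

Hence $H+\Lambda\succeq0$.

### B. Devices and dual-port GFM control

In deviation variables, the bus dynamics are

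$$\begin{aligned}
c_l\dot u_l&=-d_lu_l+P_l-\sum\nolimits_kw^0_{lk}(\theta_l-\theta_k)-(Hu)_l,\\
T_{g,l}\dot P_l&=-P_l-k_{g,l}u_l,\\
\dot\theta_l&=\kappa_l(u_l+\tau_l\dot u_l),
\end{aligned} \tag{3}$$

with $c_l,T_{g,l},\kappa_l>0$ and $k_{g,l},\tau_l\ge0$. The state $P_l$ models a governor or a controllable dc source. The coefficient $d_l$ is the sensitivity of a renewable source. It is positive under curtailment, zero at the MPP, and negative beyond it.

For a converter, the last equation is the control of [1], with $\kappa_l=k_{\omega,l}v_l^\star$ and $\tau_l=k_{p,l}/k_{\omega,l}$. For a machine, $\tau_l=0$ gives the swing equation and $\tau_l>0$ gives the damper winding transfer function of [4]. A dc bus has no angle, and its $\kappa_l,\tau_l$ are scaling parameters that we may choose.

The system is *stable* if (3), taken modulo a common angle shift in each ac subnetwork, is Hurwitz. It is *unstable* if it has an eigenvalue with positive real part.

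### C. Overall linearized model

We multiply the power balance of bus $l$ by a weight $p_l>0$ and define

$$w_{lk}=p_lw^0_{lk},\quad \bar w_{lk}=\tfrac12(w_{lk}+w_{kl}),\quad \mu_l=\sum\nolimits_kw_{lk},\quad (Jx)_l=\sum\nolimits_kw_{lk}(x_l-x_k).$$

The symmetric Laplacian with weights $\bar w_{lk}$ is denoted by $L_{\rm ac}$. The *asymmetry* is any $\varepsilon\in[0,1)$ such that

$$|w_{lk}-w_{kl}|\le\varepsilon\,(w_{lk}+w_{kl})\quad\text{on all ac lines}. \tag{4}$$

If $p$ is constant on each ac subnetwork, then (4) reads $(R/X)|\tan\eta^\star|\le\varepsilon$.

By the Perron–Frobenius theorem, there are weights $p^\star$ for which $\mathbb 1^{\mathsf T}J=0$. They are unique up to one factor per ac subnetwork and arbitrary at dc buses. These are the *marginal loss factors* of economic dispatch.

Finally, let

$$y_l(s)=\frac{p_l}{\kappa_l(1+\tau_ls)}\Big(c_ls+d_l-\Lambda_l+\frac{k_{g,l}}{1+T_{g,l}s}\Big),\qquad L_{\rm dc}=\operatorname{diag}\{p_l\}(H+\Lambda)\operatorname{diag}\{\kappa_l^{-1}\}.$$

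Substituting $x_l=\kappa_l(1+\tau_ls)u_l$ and $\theta_l=x_l/s$ shows that $s\in\mathbb H$ is an eigenvalue of (3) if and only if

$$Z(s)=\operatorname{diag}\{y_l(s)\}+L_{\rm dc}\operatorname{diag}\{(1+\tau_ls)^{-1}\}+s^{-1}J \tag{5}$$

is singular.

## III. End-to-end stability analysis

### A. Conditions on the gains and the topology

**Condition 1 (Consistent gains).** Both $\tau_l$ and $p_l\kappa_l$ are constant on each dc subnetwork.

Under Condition 1, $L_{\rm dc}\succeq0$ and its off-diagonal entries are nonpositive.

**Condition 2 (Interconnection).** Either i) $\mathcal B$ is a tree, or ii) $p=p^\star$.

In case i), each subnetwork may still be meshed, and Condition 1 does not restrict the gains $\kappa_l$. By proceeding along the tree, one finds weights that satisfy it and are constant on each ac subnetwork.

### B. Condition on the reserves

**Condition 3 (Shared reserves).** There are numbers $\delta_l\in\mathbb R$ and $a\ge T>0$, with $T\ge\tau_l$ at every bus that has a dc line, such that

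$$\operatorname{Re}y_l(j\omega)-\frac{\operatorname{Im}y_l(j\omega)}{a\omega}-\frac{a\varepsilon^2\mu_l}{2}\ \ge\ \frac{\delta_l}{1+T^2\omega^2} \tag{6}$$

for all $l$ and all $\omega>0$, and

$$\mathcal Q:=\operatorname{diag}\{\delta_l\}+L_{\rm dc}+\vartheta\,\frac{T^2}{a}L_{\rm ac}\succ0,\qquad \vartheta:=\tfrac12(1-\varepsilon)(1-\varepsilon^2). \tag{7}$$

The left side of (6) is the damping of a bus, less one charge for its apparent inertia and one for losses. The index $\delta_l$ is negative at a bus without reserves. Inequality (7) asks that the lines can cover these deficits from surpluses elsewhere.

### C. Small-signal stability

For the next two statements, fix $a>0$ and $\lambda=\lambda_1+j\lambda_2$ with $\lambda_1>0$ and $\lambda_2^2\le a\lambda_1$, and set

$$\gamma=\frac{\lambda_1+\varepsilon^2a}{\lambda_1+a}\in(0,1),\qquad \chi=\vartheta\,\frac{a\lambda_1}{a+\lambda_1}.$$

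**Lemma 1 (Lossy line).** Let (4) hold, let $\psi_l,\psi_k>0$, and let $z\in\mathbb C$ satisfy $|z|=(\psi_k/\psi_l)^{1-\gamma}$. Then

$$\operatorname{Re}\Big(\lambda\big[w_{lk}\psi_l^2(1-z)+w_{kl}\psi_k^2(1-z^{-1})\big]\Big)\ge\chi\,\bar w_{lk}(\psi_l-\psi_k)^2-\frac{a\varepsilon^2}{2}\big(w_{lk}\psi_l^2+w_{kl}\psi_k^2\big).$$

The deficit is quadratic in $\varepsilon$, and a symmetric coupling term is left over. That term allows buses to share reserves.

**Proposition 1 (Comparison principle).** Let Conditions 1 and 2 hold. Let $\Upsilon$ and $\Gamma$ be complex diagonal matrices, where $\Gamma$ is constant on each dc subnetwork and $\operatorname{Re}\Gamma\succeq0$. If

$$Q=\operatorname{Re}\Upsilon+L_{\rm dc}\operatorname{Re}\Gamma+\chi L_{\rm ac}-\tfrac12a\varepsilon^2\operatorname{diag}\{\mu_l\}\succ0,$$

then $\Upsilon+L_{\rm dc}\Gamma+\lambda J$ is nonsingular.

**Theorem 1 (Stability of lossy hybrid ac/dc systems).** If Conditions 1–3 hold, then (3) is stable.

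All proofs are given in the Appendix.

## IV. Limits of universality

### A. The reach of one reserve

**Theorem 2 (Sparse reserves).**

(a) Let $p=\mathbb 1$ and $\varepsilon>0$, let $\mathcal B$ be a tree, and let Condition 1 hold. Assume that, for some $C\ge1$,

1. all buses satisfy $C^{-1}\le\kappa_l\le C$, $\tau_l\le C$, $\mu_l\le C$, and $\Lambda_l\le C\varepsilon$;
2. all ac lines satisfy $\bar w_{lk}\ge C^{-1}$, and all dc lines satisfy $g^{\rm dc}_{lk}\bar v_{lk}^2\ge C^{-1}$;
3. for all $l$ and $\omega>0$,
$$\operatorname{Im}y_l(j\omega)\le C\omega,\qquad \operatorname{Re}y_l(j\omega)\ge\frac{\omega^2}{C(1+\omega^2)}-C\varepsilon;$$
4. the buses are partitioned into connected zones of at most $n$ buses, and each zone contains a *reserve bus* with $\operatorname{Re}y_l(j\omega)\ge C^{-1}$ for all $\omega$.

If $\varepsilon n^2\le10^{-2}C^{-5}$, then the system is stable, whatever the number of zones.

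(b) Let $m,\tau>0$. For every sufficiently large $n\equiv4\pmod 6$ there is an ac network of $n$ buses, with $p=\mathbb 1$, $\bar w_{lk}\ge1$, $\mu_l\le4$, and

$$\varepsilon n^2\le144\,\tau/\sqrt m,$$

that has the following property. If all buses but one designated bus are MPP converters with $y_l(s)=ms/(1+\tau s)$, then the system is unstable for every device at the designated bus.

With a curtailed converter at the designated bus, the systems in (b) satisfy assumptions 1–4 with $C$ independent of $n$. The order $n\sim\varepsilon^{-1/2}$ in (a) is therefore optimal. The operating point in (b) has a circulating power flow, and the constants are not optimized.

### B. Embedded HVDC links

The next obstruction persists when every bus has reserves, and it is not specific to (3). Let $p=\mathbb 1$, and let every bus of an ac network absorb the power $y(s)x_l$ in response to its frequency deviation $x_l$.

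We model a link by a $2\times2$ transfer matrix $G(s)$ from the frequencies at its terminals $l,k$ to the powers it absorbs there. This covers any linear link control, including communication between the terminals. Let $E=[e_l\ \ e_k]$, where $e_l$ is the $l$th unit vector. The system is unstable if

$$y(s)I+s^{-1}J+EG(s)E^{\mathsf T} \tag{8}$$

is singular at some $s$ with $\operatorname{Re}s>0$.

Fix $b,g>0$ and $\eta\in(0,\pi/4)$ with $g\tan2\eta<b$. Let $\mathcal R_N$ be the ring of $3N$ identical lines $(b,g)$ with unit voltages, whose bus angles repeat the pattern $(2\eta,\eta,0)$. Its loss factors repeat a pattern $(p_1^\star,p_2^\star,p_3^\star)$, which we normalize to sum to one.

**Proposition 2 (Ring with one link).** Let $y$ be real rational with $0<y(0)<\infty$. There is a constant $G_0$, depending only on $b,g,\eta,y$, with the following property. Let $G$ be real rational and finite at $0$, and let $i,i'\in\{1,2,3\}$ satisfy

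$$|p_i^\star G_{12}(0)-p_{i'}^\star G_{21}(0)|>G_0. \tag{9}$$

Then, for all large $N$ divisible by four, the link can be attached to buses of $\mathcal R_N$ in positions $i$ and $i'$ so that the system is unstable.

**Theorem 3 (No universal link control).** Let $y$ and $G$ be real rational, with $0<y(0)<\infty$ and with $G(0)$ finite and not diagonal. For any $b,g,\eta$ as above, there is a connected ac network of identical lines $(b,g)$ that is unstable with one embedded link $G$. It has at most three lines per bus and an angle difference of at most $2\eta$ across each line.

The droop $y(0)$ may be arbitrarily large, while $R/X=g/b$, the loading $\eta$, and the link rating may be arbitrarily small. The hypothesis on $G(0)$ says that, in steady state, the power at one terminal responds with finite gain to the frequency at the other. It excludes links at fixed power and links that emulate an ac line.

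### C. Admissible interconnections

Fix $\tau,\Omega>0$ and $\varepsilon\in(0,1)$ with $\varepsilon\tau\Omega\le\sqrt2$. We say that (3) has *reserve level* $\rho>0$ if every bus satisfies

$$\tau_l=\tau,\qquad k_{g,l}=0,\qquad \kappa_l\sum\nolimits_kw^0_{lk}\le\Omega^2c_l,\qquad d_l-\Lambda_l\ge\rho\,c_l. \tag{10}$$

Here $\Omega$ bounds the local natural frequencies.

**Theorem 4 (Topological dichotomy).** Let $\mathcal B$ be a connected interconnection graph.

(a) If $\mathcal B$ is a tree and $\rho>\sqrt2\,\varepsilon\Omega$, then every system with graph $\mathcal B$, reserve level $\rho$, and asymmetry $\varepsilon$ for $p=\mathbb 1$ is stable.

(b) If $\mathcal B$ contains a cycle, then for every $\rho>0$ some such system is unstable. It can be chosen with all $\kappa_l=1$ and with unloaded dc lines.

(c) For any $\mathcal B$, a system with reserve level $\rho>\sqrt2\,\varepsilon\Omega$ is stable if Condition 1 and (4) hold for $p=p^\star$.

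## V. Interpretation of stability conditions and control tuning

### A. Reserve indices

Suppose that $k_{g,l}=0$, so that $y_l(s)=(Ms+D)/(1+\tau s)$, and let $F=a\varepsilon^2\mu_l/2$. The left side of (6) equals

$$\frac{\delta+\tau(M-\tau F)\omega^2}{1+\tau^2\omega^2},\qquad \delta=D\Big(1+\frac\tau a\Big)-\frac Ma-F. \tag{11}$$

Hence (6) holds with $\delta_l=\delta$ whenever $\tau\le T$ and

$$\tau(M-\tau F)\ge T^2\max\{0,-\delta\}. \tag{12}$$

For $\delta<0$ this follows from $(1-T^2\omega^2)(1+T^2\omega^2)\le1+\tau^2\omega^2$. Thus the derivative gain of the MPP units limits $T$, which in turn sets the weight of the ac lines in (7).

For swing equations with a common ratio $M/\mu_l$, requiring $\delta>0$ at every bus and optimizing $a$ gives $D^2>2\varepsilon^2M\mu_l$. The certificate of [6] is $D^2\ge2M\mu_l$. For identical buses, the factor $\varepsilon^2$ also follows from the ellipse in [10].

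A machine with $\tau_l=d_l=0$ violates (6) at high frequency. Theorem 1 therefore needs damper windings or direct damping on machines, which the zero-flow result of [1] does not.

### B. Size of the effect

The roots $s_1,s_2$ of $ms^2+\lambda(1+\tau s)$ satisfy

$$\tau^2|\lambda|^2\operatorname{Re}\lambda-m(\operatorname{Im}\lambda)^2=m^3\operatorname{Re}s_1\operatorname{Re}s_2\,|s_1+\bar s_2|^2, \tag{13}$$

as Vieta's formulas show. If the left side is negative, one root has positive real part.

**Example 1 (Twenty MPP converters).** Consider a ring of 20 converters with $y_l=s/(1+0.3s)$ and unit voltages. Let the angles alternate between $0$ and $\eta$, with $\tan\eta=0.2$ and $b\cos\eta=1$. Let $R/X$ alternate between $0.2$ and $0$, so that $\varepsilon=0.04$. A Fourier transform over the ten two-bus cells shows that $J$ has the eigenvalue

$$\lambda=2-2\cos\tfrac{\pi}{10}\sqrt{1+j\varepsilon\tan\tfrac{\pi}{10}}\approx0.0978-0.0124j.$$

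The left side of (13) is about $(0.86-1.53)\cdot10^{-4}<0$. The ring is unstable, and by continuity it remains so if one unit is slightly curtailed.

The networks in Theorem 3 are much larger, and the constructed mode grows slowly, at a rate of order $N^{-2}$. That theorem rules out a universal guarantee. It does not predict instability of any existing link.

### C. Tuning of embedded links

Consider an unloaded dc line at unit voltage between converters $l$ and $k$. The left side of (9) is then

$$g^{\rm dc}_{lk}\,\frac{|p_l^\star\kappa_l-p_k^\star\kappa_k|}{\kappa_l\kappa_k}.$$

By Proposition 2, any mismatch between $p_l^\star\kappa_l$ and $p_k^\star\kappa_k$ produces an unstable ring once the dc resistance is small enough. Theorem 4(c) gives a size-independent guarantee when there is no mismatch.

The counterpart of the equal-gain condition of [1] for lossy grids is therefore $\kappa_l\propto1/p_l^\star$ on each dc subnetwork. The loss factors depend on the power flow of the whole ac subnetwork, so these gains must be updated with the dispatch.

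## VI. Conclusion and outlook

We gave an end-to-end small-signal stability condition for dual-port GFM control at loaded operating points of lossy hybrid systems. It covers buses without reserves and predicts the correct worst-case order of the number of buses that one reserve supports. Within the class (10), equal gains admit a size-independent reserve requirement exactly on trees of subnetworks, and loss-factor gains admit one on all interconnections. Voltage dynamics, line dynamics, and converter limits are outside the model. The size of the smallest grid that one embedded link can destabilize remains open.

## Appendix: Proofs

### A. Proof of Lemma 1

The claim is linear in $(w_{lk},w_{kl})$ and symmetric under exchanging $l$ and $k$. It therefore suffices to treat $(w_{lk},w_{kl})=(e^\beta,e^{-\beta})$ with $\tanh\beta=\varepsilon$. In this case $(1-\varepsilon)\bar w_{lk}=e^{-\beta}$.

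By homogeneity, take $\psi_l=e^{v/2}$, $\psi_k=e^{-v/2}$, and $z=e^{-(1-\gamma)v+j\xi}$. Put

$$A=\beta+v,\qquad B=\gamma A+(1-\gamma)\beta,\qquad h=(\lambda_1^2+\varepsilon^2a\lambda_1)^{1/2}.$$

The left side of the claim is $2\lambda_1\cosh A-2X$, where $X=\operatorname{Re}[\lambda\cosh(B+j\xi)]$. By the Cauchy–Schwarz inequality and $\lambda_2^2\le a\lambda_1$,

$$X^2\le\lambda_1^2\cosh^2B+a\lambda_1\sinh^2B=\lambda_1^2+\frac{h^2}{\gamma}\sinh^2B.$$

Convexity gives $e^{\pm B}\le\gamma e^{\pm A}+(1-\gamma)e^{\pm\beta}$. Squaring yields

$$e^{\pm2B}\le\gamma e^{\pm2A}+(1-\gamma)e^{\pm2\beta}-4\gamma(1-\gamma)e^{\pm(A+\beta)}\sinh^2\tfrac v2.$$

Adding the two inequalities, we obtain

$$\sinh^2B\le\gamma\sinh^2A+(1-\gamma)\sinh^2\beta-2\gamma(1-\gamma)\cosh(A+\beta)\sinh^2\tfrac v2.$$

The choice of $\gamma$ gives $\gamma^{-1}h^2(1-\gamma)\sinh^2\beta=\varepsilon^2a\lambda_1$. Hence

$$X^2\le h^2\big[\cosh^2A-2(1-\gamma)\cosh(A+\beta)\sinh^2\tfrac v2\big].$$

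Now use $\sqrt{U^2-W}\le U-W/(2U)$ for $U>0$, together with $\cosh(A+\beta)\ge e^{-\beta}\cosh A$ and $4\sinh^2\frac v2=(\psi_l-\psi_k)^2$. This gives

$$2\lambda_1\cosh A-2X\ge\tfrac12h(1-\gamma)e^{-\beta}(\psi_l-\psi_k)^2-2(h-\lambda_1)\cosh A.$$

The claim follows from

$$\lambda_1\le h\le\lambda_1+\frac{a\varepsilon^2}{2},\qquad 1-\gamma=\frac{(1-\varepsilon^2)a}{a+\lambda_1},\qquad 2\cosh A=w_{lk}\psi_l^2+w_{kl}\psi_k^2.\qquad\blacksquare$$

### B. Proof of Proposition 1

Suppose that $(\Upsilon+L_{\rm dc}\Gamma+\lambda J)x=0$ with $x\ne0$, and let $S$ be the support of $x$. We will choose a vector $\psi$ that is positive on $S$ and zero elsewhere, such that $\psi_k/\psi_l=|x_k/x_l|$ on every dc line within $S$ and

$$\operatorname{Re}\Big(\lambda\sum_{l\in S}\frac{\psi_l^2}{x_l}(Jx)_l\Big)\ge\chi\,\psi^{\mathsf T}L_{\rm ac}\psi-\frac{a\varepsilon^2}{2}\sum_l\mu_l\psi_l^2. \tag{14}$$

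Given such a vector, multiply row $l\in S$ by $\psi_l^2/x_l$, sum, and take real parts. The two off-diagonal terms of a dc line within $S$ add up to $\Gamma_{ll}$ times the real number

$$2(L_{\rm dc})_{lk}\psi_l\psi_k\cos\arg(x_k/x_l)\ge2(L_{\rm dc})_{lk}\psi_l\psi_k.$$

Together with (14), this gives $0\ge\psi^{\mathsf T}Q\psi>0$, a contradiction. It remains to choose $\psi$.

*Case i).* No simple cycle of the network contains both ac and dc lines. Otherwise the converters at which it changes type would form a closed trail in the tree $\mathcal B$.

On lines within $S$, prescribe

$$\frac{\psi_k}{\psi_l}=\Big|\frac{x_k}{x_l}\Big|^{1/(1-\gamma)}\ \text{ (ac)},\qquad \frac{\psi_k}{\psi_l}=\Big|\frac{x_k}{x_l}\Big|\ \text{ (dc)}.$$

These ratios multiply to one around every simple cycle, so $\psi$ exists. Lemma 1 with $z=x_k/x_l$ bounds the contribution of each ac line within $S$. An ac line from $l\in S$ to $k\notin S$ contributes $\lambda_1w_{lk}\psi_l^2\ge\chi\bar w_{lk}\psi_l^2$, because $w_{lk}\ge(1-\varepsilon)\bar w_{lk}$. Summing gives (14).

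*Case ii).* Take $\psi_l=|x_l|$, as in the numerical range argument of [11]. Since $\mathbb 1^{\mathsf T}J=0$, we have $\mu_l=\sum_k\bar w_{lk}$ and

$$x^*Jx=\sum_{\text{ac lines}}\big[\bar w_{lk}|x_l-x_k|^2-j(w_{lk}-w_{kl})\operatorname{Im}(\bar x_lx_k)\big].$$

Write $\bar x_lx_k=\psi_l\psi_ke^{j\xi}$. Then $|x_l-x_k|^2\ge(\psi_l-\psi_k)^2+\psi_l\psi_k\sin^2\xi$, and

$$\lambda_1\sin^2\xi-2\varepsilon|\lambda_2\sin\xi|\ge-\varepsilon^2\lambda_2^2/\lambda_1\ge-a\varepsilon^2.$$

Each line therefore contributes at least $\bar w_{lk}[\lambda_1(\psi_l-\psi_k)^2-a\varepsilon^2\psi_l\psi_k]$ to $\operatorname{Re}(\lambda x^*Jx)$. Since $\lambda_1\ge\chi$ and $2\psi_l\psi_k\le\psi_l^2+\psi_k^2$, (14) follows. $\blacksquare$

### C. Proof of Theorem 1

For $s=\sigma+j\omega\in\mathbb H$, let

$$\nu=1+\frac1{a\bar s},\qquad R=\operatorname{Re}\nu\ge1,\qquad \langle f\rangle=\frac{\operatorname{Re}[\nu f(s)]}{R}.$$

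On the imaginary axis, $\langle f\rangle=\operatorname{Re}f-\operatorname{Im}f/(a\omega)$.

*Step 1: a minimum principle.* Let $f$ be rational without poles in the closed right half-plane, with $f(s)=f_\infty s+O(1)$ at infinity and $f_\infty\ge0$. If $\langle f\rangle\ge0$ on the imaginary axis, then $\langle f\rangle\ge0$ on $\mathbb H$.

Indeed, $\langle f\rangle$ has the sign of the real part of $asf(s)/(1+as)$. This function is $f_\infty s$ plus a bounded analytic function. The latter has nonnegative real part on the axis, and hence in the half-plane.

*Step 2: no eigenvalue in $\mathbb H$.* For $t\ge0$, a direct computation gives

$$\Big\langle\frac1{1+ts}\Big\rangle=\frac{1+t(1+a\sigma)/(aR)}{|1+ts|^2}>0. \tag{15}$$

Let $\varphi_t=\frac a{a+t}\langle\frac1{1+ts}\rangle$, which equals $(1+t^2\omega^2)^{-1}$ on the axis. By Condition 3 and Step 1, the inequalities

$$\langle y_l\rangle-\tfrac12a\varepsilon^2\mu_l\ge\delta_l\varphi_T,\qquad \Big\langle\frac1{1+\tau_ls}\Big\rangle\ge\varphi_T,\qquad a^2\varphi_a\ge T^2\varphi_T$$

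hold on $\mathbb H$, the second at buses with a dc line.

We apply Proposition 1 to $\nu Z(s)/R$, so that $\lambda=\nu/(Rs)$. Then

$$\lambda_1=\frac{1+a\sigma}{aR|s|^2},\qquad \lambda_2^2=\frac{\omega^2}{R^2|s|^4}\le a\lambda_1.$$

Using $aR|s|^2=a|s|^2+\sigma$ and (15), we find

$$\chi=\vartheta a\,\frac{1+a\sigma}{|1+as|^2}\ge\vartheta a\varphi_a\ge\vartheta\frac{T^2}a\varphi_T.$$

Thus $Q\succeq\varphi_T\mathcal Q\succ0$, and $Z(s)$ is nonsingular.

*Step 3: no zero eigenvalue.* For real $s=\sigma\downarrow0$ we have $\nu/R=1$ and $\varphi_T\to a/(a+T)\ge\frac12$. Proposition 1, applied to $Z(\sigma)-zI$, shows that for small $\sigma$ every eigenvalue $z$ of $Z(\sigma)$ satisfies $\operatorname{Re}z\ge\lambda_{\min}(\mathcal Q)/3$.

Write $\sigma Z(\sigma)=J+\sigma Z_0+O(\sigma^2)$ with $Z_0=\operatorname{diag}\{y_l(0)\}+L_{\rm dc}$. Zero is a semisimple eigenvalue of $J$. Let $\Pi$ be its spectral projection. By first-order perturbation theory [15, Sec. II.2.3], the eigenvalues of $\Pi Z_0$ on $\ker J$ are limits of eigenvalues of $Z(\sigma)$. Hence $\Pi Z_0$ is invertible on $\ker J$.

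A zero mode of (3) modulo angle shifts has $\dot u=\dot P=0$. With $x_l=\kappa_lu_l$, it satisfies $Jx=0$ and $Z_0x+J\theta=0$. Applying $\Pi$ gives $x=0$. Then $u=P=0$ and $J\theta=0$, so the mode is an angle shift. $\blacksquare$

### D. Proof of Theorem 2

*(a)* Take $a=1/\varepsilon$ and $T=\varepsilon^{-1/2}$. The hypothesis implies $\varepsilon\le1/(6C^2)$, so $\tau_l\le T\le a$ and $\vartheta\ge\frac14$.

The left side of (6) is at least $\frac{\omega^2}{C(1+\omega^2)}-3C\varepsilon$. This bound is negative only if $\omega^2<6C^2\varepsilon$, and then $1+T^2\omega^2\le7C^2$. Hence (6) holds with $\delta_l=-21C^3\varepsilon$. At reserve buses it holds with $\delta_l=1/(2C)$.

By $(X+Y)^2\ge X^2/2-Y^2$, each summand in (2) is at least

$$\tfrac12g^{\rm dc}_{lk}\bar v_{lk}^2(u_l-u_k)^2-2g^{\rm dc}_{lk}\Delta_{lk}^2(u_l^2+u_k^2).$$

Consequently,

$$\psi^{\mathsf T}\mathcal Q\psi\ge\frac{\mathcal E(\psi)}{4C^2}-23C^3\varepsilon\|\psi\|^2,\qquad \mathcal E(\psi)=\sum_{\text{reserve buses}}\psi_l^2+\sum_{\text{lines}}(\psi_l-\psi_k)^2.$$

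Join a bus $l$ to a reserve bus by a path within its zone. By the Cauchy–Schwarz inequality, $\psi_l^2$ is at most $n$ times the part of $\mathcal E(\psi)$ that belongs to this zone. Summing gives $\|\psi\|^2\le n^2\mathcal E(\psi)$. Thus $\mathcal Q\succ0$ if $92C^5\varepsilon n^2<1$, and Theorem 1 applies.

*(b) The network.* Let $n=6r-2$, $\beta_0=4\tau/\sqrt m$, and $\beta=\beta_0/r^2$. Take a ring of buses $i\in\mathbb Z/3r\mathbb Z$ with unit voltages and the angle drop $\eta=2\pi/(3r)$ on each line. Choose $b=\cosh\beta/\cos\eta$ and $g=\sinh\beta/\sin\eta$, so that $w_{i,i\pm1}=e^{\pm\beta}$.

Join each of the buses $0,r,2r$ to a hub by a spoke of $r$ lossless lines. Give these lines angle differences of at most $\pi/r$ and susceptances such that $w=1$. The constant injections are chosen to make these angles an operating point. The hub is the designated bus, and $\varepsilon=\tanh\beta$ satisfies $\varepsilon n^2\le36\beta_0$.

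*An eigenvector that vanishes at the hub.* We seek $Jx=\lambda x$ with $x_0=1$ and $x_{\rm hub}=0$, such that rotating the network by $r$ ring buses multiplies $x$ by $e^{2\pi j/3}$. The hub equation then holds because the cube roots of unity sum to zero. Put

$$\Theta=\tfrac{2\pi}3-j\beta r,\qquad \lambda=2\cosh\beta-2\cos q=2-2\cos q'.$$

The equations at the interior buses of the arcs and spokes are solved by

$$x_{\pm i}=e^{\mp\beta i}\,\frac{\sin q(r-i)+e^{\pm j\Theta}\sin qi}{\sin qr},\qquad x_i^{\rm spoke}=\frac{\sin q'(r-i)}{\sin q'r},\qquad 0\le i\le r.$$

The remaining equation, at bus $0$, is

$$2\sin q\,\frac{\cos qr-\cos\Theta}{\sin qr}+1-\cos q'+\sin q'\cot q'r=0. \tag{16}$$

Set $h=1/r$, $q=Kh$, and $q'=K'h$, and let $K_0=\arccos(-1/3)<2$. The relation $\sin^2(q'/2)=\sin^2(q/2)+\sinh^2(\beta_0h^2/2)$ makes $K'$ analytic in $(K,h)$ near $(K_0,0)$, with $K'=K$ at $h=0$.

Treat $\Theta$ as an independent variable. After division by $h$, the left side of (16) is analytic in $(K,\Theta,h)$ and real for real arguments. At $h=0$ it equals $K(3\cos K-2\cos\Theta)/\sin K$.

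The implicit function theorem gives a solution $K(\Theta,h)$ that is real for real arguments. At $(2\pi/3,0)$ it satisfies $K=K_0$ and $\partial_\Theta K=\sqrt{3/8}$. Substituting $\Theta=2\pi/3-j\beta_0h$, we obtain

$$\operatorname{Re}\lambda=(K_0^2+o(1))h^2,\qquad \operatorname{Im}\lambda=-\big(\sqrt{3/2}\,K_0\beta_0+o(1)\big)h^3.$$

*Instability.* The left side of (13) is $\tau^2K_0^2(K_0^4-24+o(1))h^6$, which is negative for large $r$. So $ms^2+\lambda(1+\tau s)$ has a root with $\operatorname{Re}s>0$. At this root $Z(s)x=0$, whatever device is at the hub. $\blacksquare$

### E. Proof of Proposition 2

*Fourier reduction.* A Fourier transform over the $N$ cells turns $J$ into $3\times3$ matrices $\hat J(\xi)$, where $\xi\in\frac{2\pi}N\{0,\dots,N-1\}$. Let $W_+$ and $W_-$ be the products of the three forward and the three backward weights in a cell. Then

$$\det(\hat J(\xi)+zI)=F(z)+\Phi(\xi),\qquad \Phi(\xi)=W_+(1-e^{j\xi})+W_-(1-e^{-j\xi}),$$

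where $F(z)=\det(\hat J(0)+zI)$. Since $\hat J(0)$ is an irreducible Laplacian, $F(0)=0$, $F'(0)>0$, and $\operatorname{adj}\hat J(0)=F'(0)\mathbb 1p^{\star\mathsf T}$.

With $t_1=(g/b)\tan\eta$ and $t_2=(g/b)\tan2\eta$,

$$\frac{W_+}{W_-}=\frac{(1+t_1)^2(1-t_2)}{(1-t_1)^2(1+t_2)}<1,$$

because $2t_1/(1+t_1^2)<t_2$. Moreover,

$$|\Phi(\xi)-\Phi(\xi')|\ge|W_+-W_-|\,|e^{j\xi}-e^{j\xi'}|. \tag{17}$$

*The mode without the link.* Let $\xi_1=2\pi/N$, and let $z_N$ be the root of $F(z)=-\Phi(\xi_1)$ near zero. Then

$$z_N=\frac{j\upsilon}N+O(N^{-2}),\qquad \upsilon=\frac{2\pi(W_+-W_-)}{F'(0)}\ne0.$$

Put $d=y(0)$. The map $s\mapsto sy(s)$ has a local inverse $s(z)=z/d+O(z^2)$. Hence $|\operatorname{Re}s(z_N)|\le C_0N^{-2}$ for large $N$, with $C_0$ independent of $G$.

*The resolvent.* Attach terminal 1 in position $i$ of cell $0$ and terminal 2 in position $i'$ of cell $\pm N/4$. Put $z=z_N+\zeta/N^2$, with $\zeta$ in a compact subset of $\mathbb C\setminus\{0\}$. The block of $(J+zI)^{-1}$ for cells $n,n'$ is

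$$\frac1N\sum_\xi e^{j\xi(n-n')}\frac{\operatorname{adj}(\hat J(\xi)+zI)}{F(z)+\Phi(\xi)}.$$

For $\xi=\xi_1$, the denominator is $F'(0)\zeta N^{-2}(1+o(1))$. For the other $\xi$, it is $\Phi(\xi)-\Phi(\xi_1)+O(N^{-2})$. By (17), those terms contribute $O(\log N)$ in total. Therefore, locally uniformly in $\zeta$,

$$\frac1NE^{\mathsf T}(J+zI)^{-1}E\to\frac X\zeta,\qquad X=\begin{pmatrix}p_i^\star&\mp jp_{i'}^\star\\ \pm jp_i^\star&p_{i'}^\star\end{pmatrix}.$$

*The mode with the link.* At $s=s(z)$, the matrix (8) is singular if and only if

$$\det\big(I_2+sG(s)E^{\mathsf T}(J+zI)^{-1}E\big)=0.$$

We have $Ns\to j\upsilon/d$, and $X$ has rank one. The determinant thus converges to $1-\zeta_*/\zeta$, where

$$\zeta_*=-\frac{j\upsilon}d\operatorname{tr}(G(0)X),\qquad \operatorname{Re}\zeta_*=\pm\frac\upsilon d\big(p_i^\star G_{12}(0)-p_{i'}^\star G_{21}(0)\big).$$

Let $G_0=C_0d^2/|\upsilon|$. By (9), we can choose the sign so that $\operatorname{Re}\zeta_*>C_0d$. By Hurwitz's theorem, the determinant has zeros $\zeta_N\to\zeta_*$. The corresponding $s$ satisfy

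$$N^2\operatorname{Re}s\ge-C_0+\operatorname{Re}\zeta_*/d-o(1)>0$$

for large $N$. $\blacksquare$

### F. Proof of Theorem 3

After relabeling the terminals, $G_{12}(0)\ne0$. Connect terminal 1 to a ring bus $0$ through a feeder with buses $1,\dots,r$. Each feeder bus has the response $y$. Each feeder line has parameters $(b,g)$ and the angle drop $\eta$ away from the ring, so $\alpha=w_{i-1,i}/w_{i,i-1}>1$.

Let $f_i$ be the deviation of the power entering line $i$, and let $x'$ be the frequency at terminal 2. The feeder equations are

$$x_i=x_{i-1}-\frac{sf_i}{w_{i-1,i}},\qquad f_i=\alpha(yx_i+f_{i+1}),\qquad f_{r+1}=G_{11}x_r+G_{12}x'.$$

For given $(x_0,x')$, they are uniquely solvable at $s=0$, and hence near $s=0$. Feeder and link together therefore form a real rational two-port $\tilde G$ that is finite at zero, with

$$\tilde G_{12}(0)=\alpha^rG_{12}(0),\qquad \tilde G_{21}(0)=G_{21}(0).$$

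For large $r$, $\tilde G$ satisfies (9). The unstable mode in Proposition 2 tends to $s=0$ as $N\to\infty$, so it extends to the feeder. $\blacksquare$

### G. Proof of Theorem 4

*(a), (c).* For (a), choose weights that are constant on each ac subnetwork and satisfy Condition 1. This leaves (4) unchanged. For (c), take $p=p^\star$. In both cases Conditions 1 and 2 hold.

Let $a=T=\sqrt2/(\varepsilon\Omega)\ge\tau$. In the notation of (11), the bounds (10) give $D\ge\rho M$ and $F\le M/a$. Thus $\delta\ge M(\rho-\sqrt2\,\varepsilon\Omega)>0$ and $M-\tau F\ge0$. Hence (12) and (7) hold, and Theorem 1 applies.

*(b).* Fix $b,g>0$, and choose $\eta$ with $(g/b)\tan2\eta\le\varepsilon$. Give every bus $\kappa_l=1$, $\tau_l=\tau$, $k_{g,l}=0$, $c_l=c$, and $d_l=\rho c$, where $\Omega^2c>3(b+g)$. Set all voltages to one. Then $y(s)=c(s+\rho)/(1+\tau s)$.

Choose a cycle of $\mathcal B$ and an ac vertex on it. Realize each dc vertex of the cycle by one dc line of unit conductance. Realize each other ac vertex of the cycle by one unloaded lossless line of susceptance $b$.

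These lines form a ladder two-port with series impedances $1+\tau s$ and $s/b$ and with shunt admittances $y(s)$. At $s=0$, its transmission matrix is a product of nonnegative triangular matrices with unit diagonal, and its upper right entry $B$ is at least one. Its admittance matrix $G$ is therefore finite at zero, with $G_{12}(0)=-1/B\ne0$.

Realize the chosen ac vertex by the network of Theorem 3. The unstable mode can be taken arbitrarily close to $s=0$, where it extends to the interior of the ladder. This gives an unstable system whose interconnection graph is the cycle.

Finally, add one bus for each remaining vertex of $\mathcal B$ and one converter for each remaining edge. Join each new converter to its ac subnetwork by an unloaded lossless line and to its dc subnetwork by an unloaded dc line. The eigenvalues of (3) are continuous in the line parameters. If these lines are weak enough, the instability persists and (10) still holds. $\blacksquare$
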